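# An Exact Convergence Theory for Non-Euclidean Monotone Operators with Applications to Momentum and Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which iterations with constant coefficients find zeros of $\ell_\infty$-monotone Lipschitz operators in every dimension. Subject to an irreducibility condition, a method may have any finite memory and any number of forward and resolvent evaluations per step. Each method has a critical condition number, below which it converges and above which it has a periodic orbit. This number is infinite exactly when the impulse response of the method preserves a partial order on its evaluation points. Convergence without strong monotonicity holds exactly when the impulse response is nonnegative and aperiodic, and a single negative coefficient produces an unbounded trajectory. We obtain exact step size ranges for the heavy-ball, inertial, optimistic and BDF2 iterations, and we show that the extragradient method cycles on a strongly monotone problem for every step size.

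## I. Introduction

Many equilibrium problems in control and learning are monotone in the $\ell_1$ or $\ell_\infty$ norm but not in the Euclidean one. Davydov, Jafarpour, Proskurnikov and Bullo [1], [2] developed a monotone operator theory for these norms. They proved convergence of the forward step, proximal point and Cayley methods and of several splittings, and applied them to recurrent neural networks.

*Problem description and motivation:* The proofs in [1], [2] show that one step of the method is nonexpansive. This argument says nothing about methods whose step is expansive, such as the extragradient method [3] or iterations with momentum. It also cannot show that a method fails. We ask for conditions that are both necessary and sufficient, for all methods at once.

For nonexpansive maps in general normed spaces, the convergence of averaged iterations goes back to Ishikawa [4]. Rates were obtained through random walks in [5]. Tight bounds for iterations with nonnegative weights were obtained in [6]–[8] through nested optimal transport problems and extremal examples in the sup norm. The operator $\Psi$ below is a signed, shift-invariant version of that recursion.

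In numerical analysis, sign conditions on the coefficients characterize contractivity in arbitrary norms [9]–[11]. The closest result to our sign criterion is [12]. There, nonnegativity of the impulse response governs boundedness of linear multistep methods for maps satisfying $\|\mathsf T(x)\|\le\|x\|$. That hypothesis does not relate the values of $\mathsf T$ at different points. Our counterexamples must instead be generated by one nonexpansive map, which couples every pair of iterates along an infinite trajectory. From Euclidean optimization we borrow the state-space description of algorithms [13] and the use of cycles as certificates of failure [14].

*Contributions:* First, we associate with each method a number $\rho\ge1$. On problems with condition number $\kappa$, the method converges if $(1-1/\kappa)\rho<1$ and has a cycle if $(1-1/\kappa)\rho>1$ (Theorem 10). Thus, away from the threshold, every failure is witnessed by a periodic orbit.

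Second, we prove that $\rho=1$ if and only if the impulse response preserves a partial order (Theorem 12). Some negative coefficients are compatible with this condition.

Third, we prove that a method converges on all monotone problems if and only if its impulse response is nonnegative and aperiodic (Theorem 14). Hence every such method is an averaging scheme, however its recursion is written.

Fourth, we apply these criteria to classical iterations (Table I). The Euclidean picture is reversed: the forward step method converges, while the extragradient method fails for every step size. The convergence statements also hold in weighted $\ell_1$ and $\ell_\infty$ norms. The counterexamples lie in finite-dimensional $\ell_\infty$ spaces, whose dimension depends on the method and its parameters.

## II. Preliminaries

### A. Notations

We write $\mathbf 1$ for the all-ones vector, $1_U$ for the indicator of a set $U$, and $\mathrm i$ for the imaginary unit. The letter $C$ denotes constants that may change from line to line. For a pseudometric $d$, let $\|d\|$ be its supremum and let $\operatorname{Lip}(d)$ be the set of real functions with $|f(u)-f(v)|\le d(u,v)$.

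A function with this property on a subset $W$ extends to an element of $\operatorname{Lip}(d)$ by McShane's formula $\inf_{w\in W}(f(w)+d(\cdot,w))$ [15]. Applied to each coordinate, this extends maps into $\ell_\infty^n$ without increasing their Lipschitz constant.

### B. Monotone operators and nonexpansive maps

The $\ell_\infty$ log norm is $\mu_\infty(A)=\max_i(a_{ii}+\sum_{j\ne i}|a_{ij}|)$.

**Definition 1 (Problem classes).** For $0\le c<\ell$, let $\mathcal M(c,\ell)$ consist of all Lipschitz maps $\mathsf F:\mathbb R^n\to\mathbb R^n$, with $n$ arbitrary, that have a zero and satisfy almost everywhere
$$-\mu_\infty(-D\mathsf F(x))\ge c,\qquad \max_i (D\mathsf F(x))_{ii}\le \ell .$$
We set $\kappa=\ell/c$, $\gamma=1-c/\ell$ and $\mathsf T=\mathsf{Id}-\mathsf F/\ell$.

**Lemma 2 (Reduction to Lipschitz maps).**

(i) If $\mathsf F\in\mathcal M(c,\ell)$, then $\mathsf T$ is $\gamma$-Lipschitz. The analogous statement holds in diagonally weighted $\ell_1$ and $\ell_\infty$ norms.

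(ii) If $\mathsf T$ is $\gamma$-Lipschitz on $\ell_\infty^n$ and has a fixed point, then $(x,y)\mapsto\ell(x-\mathsf Ty,\,y-\mathsf Tx)$ belongs to $\mathcal M(c,\ell)$ and acts as $\ell(\mathsf{Id}-\mathsf T)$ on the subspace $x=y$.

*Proof.* Statement (i) is [2, Lemma 19]. In (ii), the Jacobian has diagonal entries $\ell$ and absolute off-diagonal row sums at most $\gamma\ell$. ∎

We may therefore work with $\mathsf T$ both in proofs of convergence and in counterexamples.

## III. Stationary Methods

### A. Definitions and properties

**Definition 3 (Stationary method).** A *stationary method* with $S$ stages stores finitely many vectors, stacked in $z_k$, and iterates
$$x_k=\mathbf Cz_k+\mathbf D\,\mathsf F(x_k),\qquad z_{k+1}=\mathbf Az_k+\mathbf B\,\mathsf F(x_k).$$
Here $x_k=(x_k^1,\dots,x_k^S)$, the map $\mathsf F$ acts on each stage, and the constant real matrices form linear combinations of stacked vectors. The matrix $\mathbf D$ is lower triangular with nonpositive diagonal, so each stage is a forward or a resolvent evaluation.

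The method *converges* on a class if, for every $\mathsf F$ in the class and every $z_0$, all stages converge to a common zero of $\mathsf F$. A *cycle* is a periodic trajectory $(x_k)$ whose stage values are not all equal.

Put $\mathbf E=(I-\ell\mathbf D)^{-1}$ and $\hat{\mathbf A}=\mathbf A+\ell\mathbf{BEC}$. Substituting $\mathsf F=\ell(\mathsf{Id}-\mathsf T)$ gives
$$x_k=\sum_{j=0}^kH_j\mathsf T(x_{k-j})+\mathbf{EC}\hat{\mathbf A}^kz_0, \tag{1}$$
where $H_0=I-\mathbf E$ and $H_j=-\ell\,\mathbf{EC}\hat{\mathbf A}^{j-1}\mathbf{BE}$ for $j\ge1$. We call $(H_j)$ the *impulse response*. The matrix $H_0$ is lower triangular with diagonal entries in $[0,1[$.

Evaluation points are indexed by *nodes* $u=(i,k)\in V=\{1,\dots,S\}\times\mathbb Z$. We write $k(u)=k$, $x(u)=x_k^i$ and $\sigma(i,k)=(i,k+1)$. Define a kernel on $V$ by $H((i,k),(i',k-j))=(H_j)_{ii'}$, with $H_j=0$ for $j<0$. Let
$$Hf(u)=\sum_wH(u,w)f(w),\qquad \|H\|=\max_u\sum_w|H(u,w)|.$$

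**Definition 4 (Regular method).** A method is *regular* if it has the following three properties.

(R1) *Stability:* $\mathbf{EC}\hat{\mathbf A}^k\to0$. In particular, $H_j$ decays geometrically.

(R2) *Consistency:* the powers of $\bar H=\sum_jH_j$ converge to $\mathbf 1\varpi^\top$, where $\varpi^\top\mathbf 1=1$, and $m:=\varpi^\top\sum_jjH_j\mathbf 1>0$.

Under (R2), $\bar H\mathbf 1=\mathbf 1$ and the range of $\bar H-I$ is $\varpi^\perp$. Hence there is a *clock* $\tau(i,k)=k+\tau_i$ with
$$H\tau=\tau-m. \tag{2}$$

(R3) *Irreducibility:* the digraph on the stages given by the nonzero entries of $H$ is strongly connected. Moreover, if a shift-invariant partition of $V$ is such that $\tau$ and all the functions $H1_U$, with $U$ a class, are constant on classes, then its classes are singletons.

Remark 9 shows that (R1) and (R2) are necessary for convergence on $\mathcal M(0,\ell)$. Condition (R3) excludes stages that are not fed back and stages that can be merged, as in [16]. It is automatic when $S=1$. All methods are assumed regular unless otherwise stated.

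Distinct values of $\tau$ differ by at least some $\delta_0\in{]0,1]}$. Perturbing the simple eigenvalue $1$ of $\bar H$ and using (2), we obtain for small real $\theta$ functions $\xi_\theta:V\to\mathbb C$ with $\xi_\theta\circ\sigma=e^{\mathrm i\theta}\xi_\theta$ and
$$H\xi_\theta=\lambda_\theta\xi_\theta,\qquad \xi_\theta=e^{\mathrm i\theta\tau}+O(\theta^2),\qquad \lambda_\theta=1-\mathrm im\theta+O(\theta^2). \tag{3}$$

Given a trajectory, we move a fixed point of $\mathsf T$ to the origin and set $x=0$ at negative times. Then (1) becomes
$$x=H\mathsf Tx+r\quad\text{on }V, \tag{4}$$
where $r$ vanishes at negative times and decays geometrically.

**Lemma 5 (Constructing trajectories).** Let $p:V\to\mathbb R^n$ be bounded as $k\to-\infty$, and let $x=Hp$. If $p(u)=\mathsf T(x(u))$ whenever $k(u)\ge k_0$, then $(x_k)_{k\ge k_0}$ is a trajectory.

*Proof.* The contribution to $x_k$ of the inputs before time $k_0$ is a pointwise limit of sequences $\mathbf{EC}\hat{\mathbf A}^{k-k_0}z$. These sequences form a finite-dimensional space, so the limit has the same form. Thus (1) holds from time $k_0$. ∎

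### B. Propagation of distances

All pseudometrics to which the following operator is applied are bounded by $C(1+|k(u)-k(v)|)$.

**Definition 6 (Distance operator and critical gain).** Let
$$\Psi d(u,v)=\sup\{Hf(u)-Hf(v): f\in\operatorname{Lip}(d)\}.$$
With $d_{\rm disc}$ the discrete metric on $V$, the *critical gain* is $\rho=\lim_j\|\Psi^jd_{\rm disc}\|^{1/j}$.

The operator $\Psi$ maps pseudometrics to pseudometrics. It is order preserving, positively homogeneous and superadditive. The limit defining $\rho$ exists by submultiplicativity. Since $H1=1$,
$$\Psi d(u,v)\le d(u,v)+2\sup_{u'}\sum_w|H(u',w)|\,d(u',w). \tag{5}$$

**Lemma 7 (Approximation and continuity).**

(i) Let $p$ map $V$ into a normed space, with at most linear growth as $k\to-\infty$. Suppose $\|p(u)-p(v)\|\le d(u,v)+\epsilon$ on $W\subseteq V$. Then, for $u,v\in W$,
$$\|Hp(u)-Hp(v)\|\le\Psi d(u,v)+2\|H\|\epsilon+R(u)+R(v),$$
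where $R(u)=\sum_{w\notin W}|H(u,w)|\,(\|p(w)-p(u)\|+d(w,u))$.

(ii) If $d_j\to d$ pointwise with a common linear bound, then $\Psi d_j\to\Psi d$ pointwise.

*Proof.* For (i), the Hahn–Banach theorem lets us assume that $p$ is real. Its McShane envelope $f=\inf_{w\in W}(p(w)+d(\cdot,w))$ lies in $\operatorname{Lip}(d)$ and satisfies $|p-f|\le\epsilon$ on $W$. Outside $W$ we have $|p(w)-f(w)|\le|p(w)-p(u)|+\epsilon+d(w,u)$. Apply $H$.

For (ii), use (i) on a large finite set $W$, once for $p\in\operatorname{Lip}(d_j)$ and once with $d$ and $d_j$ exchanged. ∎

If $d\neq0$ is bounded and $d\le g\Psi d$ for some $g>0$, then iterating gives $g\rho\ge1$. By (3) and Lemma 7, this applies to $d(u,v)=|\xi_\theta(u)-\xi_\theta(v)|$ with $g=1/|\lambda_\theta|$. Hence $1\le\rho\le\|H\|$.

**Lemma 8 (Trajectories and pseudometrics).** Let $\gamma\le1$.

(i) For a bounded trajectory of a $\gamma$-Lipschitz map with a fixed point, the pseudometric $d(u,v)=\limsup_k\|x(\sigma^ku)-x(\sigma^kv)\|$ satisfies $d\le\gamma\Psi d$. If $d=0$, then $x_k-\mathsf T(x_k)\to0$.

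(ii) Suppose $d\ne0$, $d\le\gamma\Psi d$, and $d(u,\sigma^Nu)=0$ for all $u$ and some $N\ge1$. Then the method has a cycle on $\mathcal M(c,\ell)$.

*Proof.* For (i), let $d_k(u,v)=\sup_{j\ge k}\|x(\sigma^ju)-x(\sigma^jv)\|$. By (4) and Lemma 7(i), $d_k\le\gamma\Psi d_k+o(1)$ pointwise. Pass to the limit using Lemma 7(ii). The last assertion follows from
$$x(u)-\mathsf Tx(u)=\sum_wH(u,w)(\mathsf Tx(w)-\mathsf Tx(u))+r(u).$$

For (ii), there are finitely many pairs of nodes modulo $\sigma^N$. For each, choose a maximizer in Definition 6. Let $p$ have these periodic functions as coordinates, and put $x=Hp$. Then
$$\|p(u)-p(v)\|_\infty\le d(u,v)\le\gamma\Psi d(u,v)=\gamma\|x(u)-x(v)\|_\infty .$$
Extend $x(u)\mapsto p(u)$ to a $\gamma$-Lipschitz map and truncate its values to a box containing $p(V)$. The resulting map has a fixed point by Brouwer's theorem, and Lemma 5 gives the cycle. ∎

**Remark 9 (Necessity of stability and consistency).** Suppose that a method, not assumed regular, converges on $\mathcal M(0,\ell)$. Constant maps $\mathsf T$ give (R1) and $\bar H\mathbf 1=\mathbf 1$, which are the only properties used in Lemmas 5, 7 and 8.

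If $\bar H$ had an eigenvector $\xi$ in $\mathbb C^S/\mathbb C\mathbf 1$ with eigenvalue of modulus at least one, Lemma 8(ii) would apply to $|\xi(u)-\xi(v)|$. Hence $\bar H^j\to\mathbf 1\varpi^\top$. If $m=0$, then $\tau$ is an unbounded trajectory for $\mathsf T=\mathsf{Id}$. If $m<0$, then $\sum_jH_j\zeta^j$ has an eigenvalue $\lambda>1$ for some $\zeta\in{]0,1[}$, and $\mathsf T=\mathsf{Id}/\lambda$ has a trajectory growing like $\zeta^{-k}$. Thus (R2) holds.

## IV. Finding Zeros of Strongly Monotone Operators

### A. A fixed condition number

**Theorem 10 (Convergence or cycles).** Let $c>0$ and $\gamma=1-1/\kappa$.

(i) If $\gamma\rho<1$, the method converges for every $\gamma$-Lipschitz map $\mathsf T$ on every Banach space. In particular, it converges on $\mathcal M(c,\ell)$.

(ii) If $\gamma\rho>1$, the method has a cycle on $\mathcal M(c,\ell)$.

*Proof.* Regarding (i), let $W$ be the set of nodes up to time $k$ and let $L$ be the diameter of $x(W)$. For this $W$, the terms $R$ in Lemma 7(i) vanish. By (4) and induction on $j$,
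$$\|x(u)-x(v)\|\le\gamma^jL\,\Psi^jd_{\rm disc}(u,v)+C_j\qquad(u,v\in W),$$
with $C_j$ independent of $k$. Choosing $j$ with $\gamma^j\|\Psi^jd_{\rm disc}\|<1$ shows that $x$ is bounded. The pseudometric in Lemma 8(i) vanishes because $\gamma\rho<1$. Hence the residual tends to zero, and $x$ tends to the fixed point.

Regarding (ii), fix $\gamma_0<\gamma$ with $\gamma_0\rho>1$.

*Step 1: a bounded solution of $d\le\gamma_0\Psi d$.* Let $D_0=d_{\rm disc}$ and $D_{j+1}=\max(d_{\rm disc},\gamma_0\Psi D_j)$. These shift-invariant metrics increase with $j$, and $\|D_j\|\to\infty$. Their normalizations $d_j=D_j/\|D_j\|$ satisfy
$$d_j\le\max(1/\|D_j\|,\ \gamma_0\Psi d_j).$$
A pointwise subsequential limit $d\le1$ therefore satisfies $d\le\gamma_0\Psi d$. By (5), for large $j$,
$$1\le\gamma_0\Big(1+2\max_u\sum_w|H(u,w)|d_j(u,w)\Big),$$
where the maximum involves only $S$ different values. Since $\gamma_0<1$, it follows that $d\neq0$.

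*Step 2: making $d$ periodic.* Consider the classes of the relation $d(u,v)=0$. An infinite class contains two nodes of one stage, so it is invariant under a power of $\sigma$. Choose $N_0\geq1$ such that $\sigma^{N_0}$ fixes every infinite class. Let $t(u)$ be the least time in the class of $u$ if that class is finite, and let $t(u)=k(u)$ otherwise. Then $t\circ\sigma=t+1$.

Let $M$ be a large multiple of $N_0$. For $o\in\{0,\dots,M-1\}$, divide $V$ into blocks according to $b(u)=\lfloor(t(u)+o)/M\rfloor$. Consider all maps
$$\Pi u=\sigma^{N_0j_{b(u)}-Mb(u)}u,$$
where the integer $j_b$ depends only on the parity of $b$. Let $d_o(u,v)=\sup_\Pi d(\Pi u,\Pi v)$, and let $d'$ be the average of $d_o$ over $o$. Then $d'(u,\sigma^{2M}u)=0$.

If $f\in\operatorname{Lip}(d)$, then $f\circ\Pi\in\operatorname{Lip}(d_o)$ and
$$|H(f\circ\Pi)(u)-Hf(\Pi u)|\le\sum_{w:\,b(w)\ne b(u)}|H(u,w)|.$$
The average of the right side over $o$ is at most $C/M$. By superadditivity,
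$$d'\le\gamma_0\Psi d'+C_0/M, \tag{6}$$
with $C_0$ independent of $M$.

*Step 3: removing the error.* By periodicity, it suffices to consider pairs with $\phi:=|t(u)-t(v)|/M\le1$. For these,
$$d'=(1-\phi)d+\phi\bar d,\qquad \bar d(u,v):=\sup_jd(u,\sigma^{N_0j}v)\ge d(u,v).$$
In particular, $d'\ne0$ for large $M$. The function $\bar d$ takes finitely many values. Let $\delta$ be the least positive one, and set $L=C_0/(1-\gamma_0/\gamma)$.

We claim that, for large $M$, each value of $d'$ is either zero or at least $L/M$. This is clear if $\bar d(u,v)=0$ or $|t(u)-t(v)|\ge L/\delta$. Up to shifts, finitely many pairs remain. Those with $d(u,v)>0$ satisfy the claim for large $M$. If $d(u,v)=0<\bar d(u,v)$, then $u$ and $v$ share a finite class, so $\phi=0$ and $d'(u,v)=0$.

The claim and (6) give $d'\le\gamma\Psi d'$. Apply Lemma 8(ii). ∎

### B. All condition numbers

**Definition 11 (Time order).** A *time order* is a shift-invariant transitive relation $\succ$ on $V$ such that

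(i) $u\succ v$ implies $\tau(u)>\tau(v)$, and

(ii) for some $N_0\ge1$, we have $\sigma^{N_0}v\succ v$ for every $v$.

A function is *increasing* if $u\succ v$ implies $f(u)\ge f(v)$. The kernel $H$ *preserves* the relation if it maps bounded increasing functions to increasing functions.

Every nonnegative kernel preserves the time order consisting of the pairs $\sigma^jv\succ v$, $j\ge1$.

**Theorem 12 (Convergence on all strongly monotone problems).** The following are equivalent:

(i) the method converges on $\mathcal M(c,\ell)$ for every $c>0$;

(ii) $\rho=1$;

(iii) $H$ preserves a time order.

*Proof.* Theorem 10 gives the equivalence of (i) and (ii).

*Proof that (iii) implies (i).* Consider (4), with $\|r(u)\|\le C\vartheta^{k(u)}$ and $\vartheta\in{]0,1[}$. Choose $b$ so that $\tau+b\ge1$ at nonnegative times, and put $e=C_1\min(1,\vartheta^{\tau+b})$. If $u\succ v$ and one of the two nodes has nonnegative time, then $e(u)\le\vartheta^{\delta_0}e(v)$. For large $C_1$ we therefore have
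$$\|r(u)-r(v)\|\le e(v)-e(u)\qquad(u\succ v).$$

Let $x^{(0)}=0$, $x^{(j+1)}=H\mathsf Tx^{(j)}+r$ and $e_j=\sum_{i<j}\gamma^iH^ie$. We claim that
$$\|x^{(j)}(u)-x^{(j)}(v)\|\le e_j(v)-e_j(u)\qquad(u\succ v). \tag{7}$$
Indeed, if (7) holds for $j$, then $\varphi(\mathsf Tx^{(j)})-\gamma e_j$ is bounded and increasing for every unit functional $\varphi$. Applying $H$ and adding $\varphi(r)-e$ gives (7) for $j+1$.

Both $x^{(j)}$ and $e_j$ tend to zero as $k\to\infty$. Taking $u=\sigma^{N_0k}v$ in (7) and letting $k\to\infty$ gives $\|x^{(j)}(v)\|\le e_j(v)$. Also, $x^{(j)}\to x$ at each node, by induction in the order of evaluation, because the diagonal of $H_0$ lies in $[0,1[$. Thus
$$\|x(v)\|\le\sum_{i\ge0}\gamma^iH^ie(v).$$
Each $H^ie$ is decreasing, with limits $C_1$ at $-\infty$ and $0$ at $+\infty$, so its values lie in $[0,C_1]$. Dominated convergence gives $x\to0$.

*Proof that (ii) implies (iii).* Suppose that $H$ preserves no time order. Then $H$ has a negative entry. We show that $\rho>1$.

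*Step 1: a preserved relation.* Let $d^0(u,v)=|\tau(u)-\tau(v)|$ and $d^{j+1}=\Psi d^j$. By (2), this sequence increases to a limit $d^\infty$, which may take infinite values.

Up to shifts, finitely many pairs have equal clock values. For large $j$, therefore, $d^j$ has the same zeros as $d^\infty$, and its positive values are bounded below. If $U$ is a class of the relation $d^\infty=0$, then a small multiple of $1_U$ lies in $\operatorname{Lip}(d^j)$, so $H1_U$ is constant on classes. By (R3), $d^\infty(u,v)>0$ whenever $u\ne v$.

Define
$$u\succ v\iff d^\infty(u,v)=\tau(u)-\tau(v)>0 .$$
This relation is shift invariant, and it is transitive by the triangle inequality. To see that $H$ preserves it, let $f$ be bounded and increasing. Let $f_M$ equal $f$ where $|\tau|\le M$, equal $\sup f$ where $\tau>M$, and equal $\inf f$ where $\tau<-M$. For small $\epsilon>0$ and large $j$, we claim that for all $u,v$,
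$$\tau(u)-\tau(v)-\epsilon(f_M(u)-f_M(v))\le d^j(u,v).$$
This is clear if $f_M(u)\ge f_M(v)$ or $\tau(u)\le\tau(v)-\delta_0$. The other pairs lie in the finite set $\{|\tau|\le M\}$ and satisfy $u\ne v$ and $u\not\succ v$. For them $d^\infty(u,v)>\tau(u)-\tau(v)$, which proves the claim.

Thus $\tau-\epsilon f_M\in\operatorname{Lip}(d^j)$. If $u\succ v$, then $d^{j+1}(u,v)=\tau(u)-\tau(v)$, so (2) gives $Hf_M(u)\ge Hf_M(v)$. Let $M\to\infty$.

*Step 2: this relation is empty.* Write $i\to i'$ if a node of stage $i'$ succeeds a node of stage $i$. This relation on stages is transitive. Call $i$ *good* if $i\to i$, and *bad* otherwise. Some stage is bad, since $\succ$ is not a time order.

For $u$ in stage $i'$, let $b(u)$ count the stages $i$ with $i\to i'$ or $i=i'$. If $u\succ v$, then $b(u)\ge b(v)$, with strict inequality when either stage is bad. Hence $b+\xi$ is increasing whenever $|\xi|\le1/2$ and $\xi$ is supported on bad stages.

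Take $\xi=\pm\frac121_{\{w\}}$ with $w$ in a bad stage. If $\sigma^ju\succ u$, then $Hb(\sigma^ju)=Hb(u)$, and so $H(\sigma^ju,w)=H(u,w)$. The same holds for all shifts of $u$, so $H(u,w)=0$. By strong connectivity, every stage is bad.

Now suppose $u\succ v$. Apply $H^j$ to $b+\frac14\operatorname{Re}(\zeta\xi_\theta)$ for all $|\zeta|=1$. This gives
$$|\lambda_\theta|^j\,|\xi_\theta(u)-\xi_\theta(v)|\le4\,(H^jb(u)-H^jb(v)).$$
By (R2), the right side decays at a geometric rate independent of $\theta$. This contradicts (3) for small $\theta\ne0$. Therefore
$$d^\infty(u,v)>|\tau(u)-\tau(v)|\qquad\text{for all }u\ne v. \tag{8}$$

*Step 3: a uniform gain on a long circle.* Let $\theta=2\pi/N$ and $d_N(u,v)=|\xi_\theta(u)-\xi_\theta(v)|/\theta$. Let $|u-v|_N$ be the distance from $k(u)-k(v)$ to $N\mathbb Z$. By (3),
$$\tfrac2\pi|u-v|_N-C\le d_N(u,v)\le|u-v|_N+C .$$
Put $D_0=d_N$ and $D_{j+1}=\max(d_N,\Psi D_j)$. This sequence increases with $j$. By Lemma 7(ii), $\Psi D_j\to d^{j+1}$ pointwise as $N\to\infty$.

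In this step, pairs consist of nodes that are distinct modulo $\sigma^N$. Say that a family of pairs *gains* if there are $j$ and $\eta>0$ such that $\Psi D_j\ge d_N+\eta$ on the family for all large $N$. By (8), for each $M$ the pairs with $|u-v|_N\le M$ gain.

We claim that the pairs containing a node $u$ gain in each of these cases:

(a) $H(u,w)<0$ for some $w$;

(b) $H(u,w)>0$ for some $w$ such that the pairs containing $w$ gain.

Fix a large $M$. Choose $D=D_j$ and $\eta\le1$ so that $D\ge d_N+\eta$ on pairs at distance at most $M$ and, in case (b), on pairs containing $w$. For $|u-v|_N>M$, choose $g=\operatorname{Re}(\zeta\xi_\theta)/\theta$, with $|\zeta|=1$, such that
$$Hg(u)-Hg(v)=|\lambda_\theta|d_N(u,v)\ge d_N(u,v)-C/N .$$
Then $g\in\operatorname{Lip}(d_N)$ and $|Hg-g|\le C$. Consequently $g(v)\le g(w)+C$.

In case (b), let $f$ be obtained from $g$ by adding $\eta$ at $w$ and its periodic copies. In case (a), let
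$$f=\min\big(g,\ g(w)-\eta+D(\cdot,w)\big).$$
In both cases $f\in\operatorname{Lip}(D)$ and $|f-g|\le\eta$, and the change at $w$ adds $\eta|H(u,w)|$ to $Hg(u)$.

Suppose that in case (a) the value also changes at a node $w'$ that is not a copy of $w$. Then $D(w',w)<g(w')-g(w)+\eta$. This forces $|w'-w|_N>M$ and $g(w')\ge g(w)+M/2$. Such a node is at distance at least $M/2-C$ from both $u$ and $v$. The geometric decay of $H$ now gives, in both cases and for large $N$,
$$\Psi D(u,v)\ge d_N(u,v)-C/N+\eta\,(|H(u,w)|-\epsilon_M),$$
where $\epsilon_M\to0$ as $M\to\infty$, independently of $j$ and $\eta$. Choosing first $M$ and then $N$ large proves the claim.

By shift invariance and strong connectivity, the family of all pairs gains. Fix suitable $j$ and $N$, and choose $\gamma<1$ with $\gamma^{j+1}\Psi D_j\ge d_N$. The sequence $\tilde D_0=d_N$, $\tilde D_{i+1}=\max(d_N,\gamma\Psi\tilde D_i)$ increases and satisfies $\tilde D_i\ge\gamma^iD_i$. Hence
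$$\gamma\Psi\tilde D_j=\tilde D_{j+1}\ge\tilde D_j,$$
and $\rho\ge1/\gamma>1$. ∎

When $S=1$, we identify $V$ with $\mathbb Z$ and write $h_j$ for $H_j$.

**Example 13.** Consider $x_k=\sum_{j=1}^7h_j\mathsf T(x_{k-j})$ with
$$(h_1,\dots,h_7)=\tfrac15(1,1,1,-1,1,1,1).$$
Let $k\succ k'$ mean $k\ge k'+2$. To verify that $H$ preserves this order, it suffices to test increasing indicators. The nonconstant ones are shifts of $1_{\{0,1,2,\dots\}}$ and $1_{\{0,2,3,\dots\}}$. The increments of their images over two and three steps have the forms
$$h_j+h_{j+1},\quad h_j+h_{j+1}+h_{j+2},\quad h_j+h_{j+3},\quad h_j+h_{j+2}+h_{j+4}.$$
All are nonnegative. The method therefore converges for every contraction on every Banach space, although $\|H\|=7/5$. The next theorem shows that it diverges for some nonexpansive map with a fixed point.

## V. Finding Zeros of Monotone Operators

Call a nonnegative kernel *aperiodic* if $H^j(u,v)>0$ and $H^j(u,\sigma v)>0$ for some $j,u,v$.

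**Theorem 14 (Convergence on all monotone problems).** A regular method converges on $\mathcal M(0,\ell)$ if and only if $H$ is nonnegative and aperiodic. More precisely:

(i) If $H$ is nonnegative and aperiodic, the method converges for every nonexpansive $\mathsf T$ with a fixed point, in every finite-dimensional normed space.

(ii) If $H$ is nonnegative and not aperiodic, the method has a cycle on $\mathcal M(0,\ell)$.

(iii) If $H$ has a negative entry, some $\mathsf F\in\mathcal M(0,\ell)$ has a trajectory for which $\|x_k^i\|_\infty/\sqrt k$ tends to a positive limit.

### A. Nonnegative impulse responses

*Proof of Theorem 14(i).* The kernel $H$ defines a Markov chain on $V$ whose time index never increases. By irreducibility and $m>0$, the expected number of visits to any node is bounded by a constant.

From (4) we have $\|x\|\le H\|x\|+\|r\|$ at each node. Start the chain at $u$ and let $X$ be its first state with time at most $k_0$. Then
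$$\|x(u)\|\le\mathbb E\|x(X)\|+C\sum_{k(w)>k_0}\|r(w)\|. \tag{9}$$
Taking $k_0=-1$ shows that $x$ is bounded. The bound on visits and the decay of $H$ also show that $\mathbb P(k(X)<k_0-L)\to0$ as $L\to\infty$, uniformly in $k_0$ and in $u$ with $k(u)\geq k_0$.

Let $d$ be as in Lemma 8(i), and let $X_j,Y_j$ be independent copies of the chain with arbitrary starting nodes. Since $d\le\Psi d\le(H\otimes H)d$, the process $d(X_j,Y_j)$ is a bounded submartingale.

By (R2) and (R3), $\bar H$ is primitive, so the two chains are simultaneously in stage $1$ infinitely often. At those moments, the difference of their time indices is a random walk on $\mathbb Z$ with symmetric integrable increments. Such a walk is recurrent [17], and aperiodicity makes it irreducible. The chains therefore meet almost surely. Optional stopping gives $d=0$.

By Lemma 8(i), every cluster point of $x^1_k$ is a fixed point. Move one of them to the origin. Since $d=0$, for each $L$ there are arbitrarily large $k_0$ such that $x$ is arbitrarily small at all times in $[k_0-L,k_0]$. Inequality (9) gives $x\to0$. ∎

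*Proof of Theorem 14(ii).* The pairs $(j,l)$ with $H^j((1,l),(1,0))>0$ form a semigroup in $\mathbb Z^2$. The group of their differences does not contain $(0,1)$. Hence there are roots of unity $\lambda$ and $\zeta\ne1$ with $\lambda^j\zeta^l=1$ for all these pairs.

Set $\xi(v)=\lambda^j\zeta^l$ whenever $H^j((1,l),v)>0$. This is well defined, since every path to $v$ can be continued by one fixed path to stage $1$. Then $H\xi=\lambda\xi$ and $\xi\circ\sigma=\zeta\xi$. Apply Lemma 8(ii) to $|\xi(u)-\xi(v)|$. ∎

### B. Impulse responses with a negative entry

The divergent trajectory will follow a spiral on a cone. Its speed decreases, which makes the required map nonexpansive on nearby pairs of iterates. Other pairs violate nonexpansiveness slightly. We repair these violations by small periodic perturbations that exploit the negative entry.

**Lemma 15 (Periodic perturbations).** Suppose $H$ has a negative entry. There are finite families $\mathcal Q$ and $\mathcal Y\ni0$ of periodic functions on $V$, and constants $\delta,\eta\in{]0,1]}$, with the following properties.

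(i) The pseudometric
$$d_*(u,v)=\max\Big(|\tau(u)-\tau(v)|,\ \max_{q\in\mathcal Q}|Hq(u)-Hq(v)|\Big)$$
is at least $\delta$ off the diagonal, and $|q(u)-q(v)|\le d_*(u,v)/4$ for $q\in\mathcal Q$.

(ii) Every $y\in\mathcal Y$ satisfies $|y|\le\delta/8$, and $\max_yHy(u)\ge\max_yy(u)+\eta$ for every $u$.

*Proof.* For (i), start with $\mathcal Q=\emptyset$. If the classes of $d_*=0$ are not all singletons, (R3) gives a class $U$ and nodes with $d_*(u,v)=0$ and $H1_U(u)\ne H1_U(v)$. Add to $\mathcal Q$ all shifts of $\epsilon\sum_j1_{\sigma^{Nj}U}$. For large $N$, this separates $u$ and $v$. For small $\epsilon$, it preserves the bound on $q$, since the positive values of $d_*$ are bounded below. Up to shifts, only finitely many pairs need to be separated, so the process stops.

For (ii), let $n(u)$ be the distance in the stage digraph from the stage of $u$ to a stage whose row has a negative entry. Put $b=\epsilon^{1+n}$. For small $\epsilon$,
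$$\sum_w\big(H(u,w)^+b(w)+H(u,w)^-\big)>b(u)\qquad\text{for all }u.$$
Indeed, a negative entry suffices if $n(u)=0$, and a positive entry with $n(w)=n(u)-1$ suffices otherwise. Take all $N$-periodic functions with $y(w)\in\{-1,0,b(w)\}$. Then $\max_yy(u)=b(u)$, while $\max_yHy(u)$ tends to the left side as $N\to\infty$. Fix a large $N$ and rescale the family. ∎

*Proof of Theorem 14(iii).* Set $\epsilon=\min(\eta/(16m),1/64)$. Fix a Lipschitz function $\chi:\mathbb R\to[0,1]$ that vanishes on $]-\infty,\epsilon]$ and equals $1$ on $[2\epsilon,\infty[$.

For a large integer $\omega$, let $\zeta=\frac12+\mathrm i\omega$ and $G(t)=t^\zeta$. Let $\Theta$ be the set of multiples of $\pi/\omega^2$ modulo $2\pi$, and define the norm
$$|z|_\Theta=\max_{\phi\in\Theta}\operatorname{Re}(e^{-\mathrm i\phi}z)\ \ge\ |z|\cos\frac{\pi}{2\omega^2}.$$
By (R2), there are a function $b$ depending only on the stage and a constant $m_2$ such that
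$$Hb(u)-b(u)+\tfrac12\sum_wH(u,w)(\tau(w)-\tau(u))^2=m_2 .$$

Write $t=\tau(u)$ and $g(u)=G(t)+b(u)G''(t)$. Let $p(u)$ have the following finitely many coordinates, where $y\in\mathcal Y$, $q\in\mathcal Q$ and $\phi\in\Theta$:
$$\begin{aligned}
p_A&=16\epsilon\omega\,t^{1/2}-\omega^3t^{-1/2},\\
p_y&=16\epsilon\omega\,t^{1/2}+\omega t^{-1/2}y(u),\\
p_q&=\omega t^{-1/2}q(u),\\
p_{\phi,y}&=\operatorname{Re}(e^{-\mathrm i\phi}g(u))+\omega^{1/2}t^{-1/2}\chi(\cos(\omega\log t-\phi))\,y(u).
\end{aligned}$$
Set $g$ and $p$ equal to zero where $\tau<1$, and let $x=Hp$. We prove that, for large $\omega$ and all nodes after a sufficiently large time $k_0$,
$$\|p(u)\|_\infty\le\|x(u)\|_\infty,\qquad\|p(u)-p(v)\|_\infty\le\|x(u)-x(v)\|_\infty. \tag{10}$$
Then $0\mapsto0$, $x(u)\mapsto p(u)$ extends to a nonexpansive map. Lemmas 5 and 2 complete the proof, since $\|x(u)\|_\infty\sim16\epsilon\omega\sqrt t$.

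Below, constants in $O(\cdot)$ may depend on $\omega$. The symbol $o(1)$ denotes a quantity that is uniformly small when first $\omega$ and then $k_0$ are large.

*Step 1: expansions and the first inequality.* Taylor's formula, (2) and the geometric decay of $H$ give
$$\begin{aligned}
Hg(u)&=g(u)-mG'(t)+m_2G''(t)+O(t^{-5/2}),\\
H(\tau^{1/2})(u)&=t^{1/2}-\tfrac m2t^{-1/2}+O(t^{-3/2}),\\
H(\psi(\tau)f)(u)&=\psi(t)Hf(u)+O(t^{-3/2}).
\end{aligned} \tag{11}$$
The last line holds for bounded $f$ and bounded $\psi$ with local Lipschitz constant $O(t^{-3/2})$.

For large $\omega$ and $t$, we have $\|p(u)\|_\infty=\max_yp_y(u)$. By (11) and Lemma 15(ii),
$$\max_yx_y(u)-\max_yp_y(u)\ge\omega t^{-1/2}(\eta-8\epsilon m)-O(t^{-3/2})>0 .$$
This proves the first inequality in (10).

*Step 2: chords of the spiral.* Let $u\ne v$ with $t=\tau(u)\ge s=\tau(v)$. Put
$$\Delta=\omega\log(t/s),\qquad P=g(u)-g(v),\qquad X=Hg(u)-Hg(v).$$
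The set $I=\{\Delta\geq0:|\sin(\Delta/2)|\ge2\epsilon\Delta\}$ is bounded and contains $[0,\pi/2]$. Suppose $0<\Delta\in I$, and let $\varkappa=\tanh(\frac\Delta{4\omega})\cot\frac\Delta2$, so that $|\varkappa|\le1/(8\epsilon\omega)$. Since $\zeta-1=-\bar\zeta$, direct computation gives
$$\begin{aligned}
G(t)-G(s)&=2(ts)^{\zeta/2}\cosh(\tfrac\Delta{4\omega})\sin(\tfrac\Delta2)\,(\varkappa+\mathrm i),\\
G'(s)-G'(t)&=(ts)^{-1/2}\,\Gamma\,(G(t)-G(s)),\qquad \Gamma:=\zeta\,\frac{\varkappa-\mathrm i}{\varkappa+\mathrm i}.
\end{aligned}$$
Here $|\Gamma|=|\zeta|$ and
$$\operatorname{Re}\Gamma=\frac{(\varkappa^2-1)/2+2\omega\varkappa}{1+\varkappa^2}=\Lambda+o(1),\qquad\Lambda:=\tfrac\Delta2\cot\tfrac\Delta2-\tfrac12 .$$
The function $\Lambda$ is bounded on $I$ and exceeds $1/4$ on $]0,\pi/2]$.

Since $t-s\ge\delta_0$ and $|G(t)-G(s)|$ is comparable to $\omega(t-s)s^{-1/2}$, equation (11) yields
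$$\begin{aligned}
P&=2\mathrm i\,s^{1/2}e^{\mathrm i\bar\theta}\sin(\Delta/2)\,(1+o(1)),\qquad\bar\theta:=\tfrac\omega2\log(ts),\\
X&=P\,\big(1+m(ts)^{-1/2}\Gamma+O(s^{-2})\big).
\end{aligned} \tag{12}$$
If $e^{\mathrm i\phi}$ makes an angle at most $\pi/\omega^2$ with $P$, it follows that
$$\operatorname{Re}(e^{-\mathrm i\phi}(X-P))=m|P|s^{-1}(\Lambda+o(1)). \tag{13}$$
Also, $\|x(u)-x(v)\|_\infty\ge|X|_\Theta$, because $0\in\mathcal Y$.

*Step 3: pairs with $\Delta\le\epsilon$.* Put $\nu=\omega s^{-1/2}$. If $t>s$, then (12) and (13) give
$$|X|_\Theta\ge|P|_\Theta\ge0.9\,\nu(t-s).$$
Moreover, by (11),
$$x_q(u)-x_q(v)=\nu(Hq(u)-Hq(v))+O((1+t-s)s^{-3/2}).$$
Thus $\|x(u)-x(v)\|_\infty\ge\frac34\nu d_*(u,v)$, also when $t=s$.

By Lemma 15, the increments of $p_A$, $p_y$ and $p_q$ are at most $(8\epsilon+\frac14+o(1))\nu d_*(u,v)$, which is smaller. For $p_{\phi,y}$ there are three cases.

- If $t=s$, its increment is $o(1)\nu$, while $d_*(u,v)\ge\delta$.
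- If $t>s$ and the factor $\chi$ vanishes at both nodes, its increment is at most $|P|_\Theta$.
- If $t>s$ and $\chi$ is nonzero at one of the nodes, then $\cos(\bar\theta-\phi)\ge\epsilon/2$. By (12), its increment is at most $(\sqrt{1-\epsilon^2/4}+o(1))|P|\le|P|_\Theta$.

*Step 4: pairs with $\Delta>\epsilon$.* Now $s^{-1/2}-t^{-1/2}\ge\epsilon s^{-1/2}/(4\omega)$. By (11),
$$x_A(u)-x_A(v)\ge p_A(u)-p_A(v)\ge16\epsilon\omega(t^{1/2}-s^{1/2})+\tfrac\epsilon4\omega^2s^{-1/2}.$$
For large $\omega$, this dominates the increments of $p_A$, $p_y$ and $p_q$. If $\Delta\notin I$, it also dominates those of $p_{\phi,y}$, because
$$|G(t)-G(s)|\le t^{1/2}-s^{1/2}+4\epsilon\Delta s^{1/2}\le(1+8\epsilon\omega)(t^{1/2}-s^{1/2}).$$

It remains to treat $p_{\phi,y}$ when $\epsilon<\Delta\in I$. In this range $|P|$ is comparable to $s^{1/2}$. We bound $p_{\phi,y}(u)-p_{\phi,y}(v)$ from above. The opposite sign is handled by exchanging the nodes, which replaces $(P,X)$ by $(-P,-X)$.

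If $e^{\mathrm i\phi}$ makes an angle greater than $\pi/\omega^2$ with $P$, then for large $k_0$,
$$p_{\phi,y}(u)-p_{\phi,y}(v)\le|P|\cos(\pi/\omega^2)+O(s^{-1/2})\le|X|_\Theta .$$
Otherwise, by (12), the argument of $\chi$ is $|\sin(\Delta/2)|+o(1)$ at $u$ and $-|\sin(\Delta/2)|+o(1)$ at $v$. Thus $\chi$ vanishes at $v$. Let $\chi_u$ be its value at $u$. By (11), (13) and Lemma 15(ii),
$$\begin{aligned}
&\max_y\big(x_{\phi,y}(u)-x_{\phi,y}(v)\big)-\max_y\big(p_{\phi,y}(u)-p_{\phi,y}(v)\big)\\
&\qquad\ge s^{-1/2}\Big(2m|\sin(\Delta/2)|\,\Lambda+\tfrac12\eta\,\omega^{1/2}\chi_u-o(1)\Big).
\end{aligned}$$
For $\epsilon<\Delta\le\pi/2$, the first term in parentheses is bounded below by a positive constant. For $\Delta>\pi/2$, membership in $I$ gives $|\sin(\Delta/2)|>3\epsilon$, so $\chi_u=1$ and the second term dominates for large $\omega$. This proves (10). ∎

## VI. Application to Momentum and Extragradient Methods

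### A. Exact step size ranges

Let $\alpha>0$ be the step size, $a=\alpha\ell$ and $\beta\in{]0,1[}$.

**Table I.** Exact ranges for convergence on $\mathcal M(0,\ell)$.

| Method | Iteration | Range of $a=\alpha\ell$ |
|---|---|---|
| Heavy ball | $x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\mathsf F(x_k)$ | $a\le(1-\sqrt\beta)^2$ |
| Inertial (Nesterov) | $x_k=z_k+\beta(z_k-z_{k-1})$, $z_{k+1}=x_k-\alpha\mathsf F(x_k)$ | $a\le\big(\frac{1-\beta}{1+\beta}\big)^2$ |
| BDF2 | $\frac32x_k-2x_{k-1}+\frac12x_{k-2}=-\alpha\mathsf F(x_k)$ | $a\le\frac12$ |
| Optimistic | $x_{k+1}=x_k-2\alpha\mathsf F(x_k)+\alpha\mathsf F(x_{k-1})$ | $a\le\frac14$ |
| Extragradient | $y_k=x_k-\alpha\mathsf F(x_k)$, $x_{k+1}=x_k-\alpha\mathsf F(y_k)$ | empty |

**Corollary 16 (Classical iterations).** Each method in Table I converges on $\mathcal M(0,\ell)$ within the stated range. Outside that range, it has a cycle on $\mathcal M(c,\ell)$ for some $c>0$.

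*Proof.* The classes increase with $\ell$, so it suffices to find cycles for all $a$ slightly above each threshold. By Theorems 10 and 12, we need only exclude a preserved time order. We use the following test. If $1_U$ is increasing for such an order, with limits $0$ at $-\infty$ and $1$ at $+\infty$, then $H1_U$ is increasing with the same limits. Hence
$$0\le H1_U\le1. \tag{14}$$
For $S=1$, this implies $\sum_{i>j}h_i\ge0$ for every $j$.

For the first three methods, the generating functions $\sum_jh_j\zeta^j$ are
$$\frac{a\zeta}{1-(1+\beta-a)\zeta+\beta\zeta^2},\qquad\frac a{1-a}\Big(\frac1{1-(1-a)((1+\beta)\zeta-\beta\zeta^2)}-1\Big),\qquad\frac a{a+\frac32-2\zeta+\frac12\zeta^2}.$$
Their mean delays $m$ are $(1-\beta)/a$, $(1-\beta)/a$ and $1/a$. Within the stated ranges, both poles are real and greater than one. Hence $h_0\ge0$ and $h_j>0$ for $j\ge1$, and Theorem 14 applies. Slightly above the thresholds, the poles are nonreal and lie outside the closed unit disk. The methods are then regular, but their tail sums change sign, contradicting (14).

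The optimistic method is regular for $a<2/3$, with $h_0=0$ and
$$h_1=2a,\qquad h_2=a(1-4a),\qquad h_j=(1-2a)h_{j-1}+ah_{j-2}\quad(j\ge3).$$
For $a\le1/4$, this sequence is nonnegative and aperiodic. For $a>1/4$, the image of $1_{\{k\ge0\}}$ decreases from time $1$ to time $2$, so a preserved order cannot contain $k+1\succ k$. The indicator of $U=\{0,2,3,\dots\}$ is then increasing. But $H1_U(2)=h_2<0$, contradicting (14).

The extragradient method can be written as
$$y_k=(1-a)x_k+a\mathsf T(x_k),\qquad x_{k+1}=(1-a+a^2)x_k-a^2\mathsf T(x_k)+a\mathsf T(y_k).$$
Let $u_k$ and $v_k$ be the nodes of $x_k$ and $y_k$. The eigenvalues of $\bar H$ are $1$ and $-a/(1-a)$. Also, $m=1/a$, $\tau(u_k)=k$ and $\tau(v_k)=k+1$. For $U=\{u_1,v_0\}$, we have $H1_U(u_1)=a\ne0=H1_U(v_0)$. Hence the method is regular for $0<a<1/2$.

The indicator of $\{v_{-1}\}\cup\{\tau\ge1\}$ is increasing for every time order. Its image equals $a$ at $u_0$ and $a(1-a)$ at $v_0$. A preserved order therefore cannot contain $v_0\succ u_0$. Then the indicator of $U=\{u_0,u_1\}\cup\{\tau\ge2\}$ is increasing, but $H1_U(u_1)=-a^2$, contradicting (14). ∎

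Tseng's forward-backward-forward splitting [18] reduces to the extragradient method when its second operator is zero. It therefore fails for every step size as well.

Linear multistep methods of order at least two cannot preserve contractivity in general norms when $\alpha\ell>2$ [9], [11]. The same barrier holds for mere convergence to equilibrium.

**Corollary 17 (Order barrier).** Consider a linear multistep discretization of $\dot x=-\mathsf F(x)$ that has order at least two and is of the form in Definition 3. If $\alpha\ell>2$, it fails to converge on $\mathcal M(c,\ell)$ for some $c>0$.

*Proof.* If (R1) fails, take $\mathsf F=\ell\,\mathsf{Id}$. Otherwise the order conditions give $\sum_jh_je^{-jt}=a/(a+t)+O(t^3)$, so the method is regular. Convergence for all $c>0$ would imply, by Theorem 12 and (14),
$$0\le\sum_j2j\sum_{i>j}h_i=\sum_ii(i-1)h_i=\frac2{a^2}-\frac1a ,$$
that is, $a\le2$. ∎

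### B. Recurrent neural networks

Consider the network $\dot x=-x+\Phi(Ax+Bu+b)$ studied in [1], with an entrywise activation whose slopes lie in $[0,1]$. Suppose that $A$ has log norm at most one in some diagonally weighted $\ell_\infty$ norm. Then $\mathsf F(x)=x-\Phi(Ax+Bu+b)$ is monotone in that norm, and one may take $\ell=1+\max_i\max(0,-A_{ii})$.

By Lemma 2 and Theorem 14(i), the first four methods in Table I find an equilibrium whenever one exists, throughout the stated ranges. Strict contractivity is not needed. The ranges are exact for the full monotone class. We do not claim that the counterexamples are networks of this particular form.

## VII. Conclusion

The convergence of a regular stationary method on $\ell_\infty$-monotone problems is determined by its impulse response. A critical gain separates convergence from cycling at a given condition number. Preservation of a time order characterizes convergence at all condition numbers. Nonnegativity and aperiodicity characterize convergence without strong monotonicity.

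Questions left open include (i) the boundary case $\gamma\rho=1$ with $\gamma<1$, (ii) whether the conditions remain necessary in $\ell_1$, where McShane's extension is unavailable, and (iii) the smallest dimension in which a given method fails.
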